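# On the Sign and Size of the Error in the Fisher Information Approximation for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the error of the Fisher information approximation (FIA) to the normalized maximum likelihood (NML) for discrete Bayesian networks with unrestricted probability tables and complete i.i.d. data. Zou and Roos bounded from below the maximum of this error over all sample sizes. We show that the FIA penalty is always strictly smaller than the NML penalty, and that the maximum error is attained at sample size one and exceeds twice their bound. Our main result concerns each sample size $n$ separately: if node $i$ has $d_i$ free parameters, the error is at least an absolute constant times $\sum_i d_i\ln(1+\sqrt{d_i/n})$, whatever the graph. For stars with a complete core and a common alphabet, this is sharp up to an absolute constant at every $n$. For general graphs the error can be much larger. We construct nested networks on binary and ternary variables, with at most $d$ parameters, for which FIA prefers the larger network on all data sets of size up to $d^{1+\mu}$, for a fixed $\mu>0$.

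**Keywords** Model Selection, Bayesian Networks, Fisher Information Approximation, NML, Jeffreys Prior.

## §1 Introduction

Learning the structure of a Bayesian network requires a penalty for model complexity. The NML criterion of Shtarkov [13] provides one, but it involves a sum over all data sets. A common substitute is the asymptotic formula of Rissanen [10], known as FIA. Navarro [6] observed that FIA may penalize a model less than one of its submodels. Heck *et al.* [2] expressed the sample size at which this stops in terms of Fisher information integrals, and noted that a correct ordering does not make the approximation accurate.

For Bayesian networks, Zou and Roos [16, Proposition 2.1] proved that the error must be large at some sample size. For $l$ variables with $r$ values each and $d$ free parameters, their lower bound on the maximum absolute error is, in nats,

$$\eta=\frac d4\ln\left\lfloor\frac{d}{2l\ln r}\right\rfloor-\frac d4. \tag{1}$$

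Their proof shows that the error is large at one of two sample sizes, both below $d$. It leaves open the sign of the error and its size at any given $n$. On the basis of simulations, they suggested that FIA is safe when $n$ exceeds the number of parameters.

More is known for a single variable. Szpankowski and Weinberger [14], continuing the work of Orlitsky and Santhanam [8], obtained an expansion for large alphabets in which the error has order $r^{3/2}/\sqrt n$ when $r=o(n)$. Dowty [1] studied higher-order terms for a fixed exponential family, and Rodríguez [11] studied the Fisher information integral of particular binary networks. To our knowledge, no earlier result bounds the error from below for all graphs and all sample sizes.

In this paper we prove such a bound. The results are stated in Sec. 2. In Sec. 3 we relate the error to the number of table entries that the sample never visits, and in Sec. 4 we estimate this number under the Jeffreys prior. Upper bounds follow in Sec. 5. In Sec. 6 we show that the suggested rule of thumb can fail by a polynomial factor.

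## §2 The Fisher Information Approximation

### 2.1 Definitions

Let $\mathcal M$ be a Bayesian network on variables $X_1,\dots,X_l$, listed in topological order. Node $i$ has $r_i\ge2$ values, $q_i$ parent configurations and $d_i=q_i(r_i-1)$ free parameters, and $d=\sum_id_i$. Throughout, the tables are unrestricted and the data $x^n$ consist of $n\ge1$ complete i.i.d. observations. We use natural logarithms and write $\ln_+=\max(\ln,0)$.

A *row* $t$ is a node together with a configuration of its parents. It has $r_t$ *cells* $u$, one for each value of the node, and we put $a_t=(r_t-1)/2$. Let $B_t$ be the event that one observation has the parent configuration $t$. Let $B_u\subseteq B_t$ be the event that, in addition, the node takes the value of cell $u$. Their probabilities under the parameter $\theta$ are $P_t$ and $P_u=P_t\theta_u$. Note that $P_t$ does not depend on the parameters of row $t$.

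The Fisher information matrix $I(\theta)$ is block diagonal, the block of row $t$ being $P_t$ times that of a multinomial model [4]. Hence the Fisher information integral is

$$\mathrm{FII}=\int\sqrt{\det I(\theta)}\,d\theta=\int T(\theta)\prod_u\theta_u^{-1/2}\,d\theta,\qquad T(\theta)=\prod_tP_t^{a_t}. \tag{2}$$

The normalized integrand is the Jeffreys prior. With $\hat\theta$ denoting the maximum likelihood parameters, put

$$C_n=\sum_{x^n}p(x^n;\hat\theta(x^n)),\qquad F_n=\frac d2\ln\frac n{2\pi}+\ln\mathrm{FII}.$$

The criteria $\ln\mathrm{NML}$ and $\mathrm{FIA}$ subtract the penalties $\ln C_n$ and $F_n$, respectively, from the maximized log-likelihood. The error is therefore

$$\Delta_n=\mathrm{FIA}(x^n)-\ln\mathrm{NML}(x^n)=\ln C_n-F_n.$$

### 2.2 Bounds on the Approximation Error

Define

$$\Phi_n=\sum_{i=1}^l d_i\ln\Big(1+\sqrt{d_i/n}\Big).$$

We call a network a *$k$-star*, $0\le k<l$, if its first $k$ nodes form a complete DAG and every other node has exactly these $k$ nodes as parents. Its indegrees are $\min(i-1,k)$, as in the model selection experiments of [16].

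**Theorem 2.1** *There is an absolute constant $c>0$ such that the following hold for every network and every $n\ge1$.*

*a) We have $0<\Delta_n\le\Delta_1$ and*

$$\Delta_n\ge\frac12\sum_id_i\ln_+\frac{d_i}{en}. \tag{3}$$

*b) We have $\Delta_n\ge c\,\Phi_n$.*

*c) Summing over the nodes that have no children, we have*

$$\Delta_n\ge\frac1{32}\sum_{i\text{ childless}}\frac{q_ir_i}{\sqrt{1+4n/d_i}}.$$

*d) We have $\Delta_n=O(n^{-1/2})$, with a constant that depends on the network. For a $k$-star with a common alphabet size, $\Delta_n\le7\Phi_n$.*

Part (b) is the main statement. The constant $c$ produced by our proof is extremely small, so (3) and part (c) are the bounds to use numerically. For example, with four-valued variables, a single childless node with eight parents already forces an error above 57 nats at $n=10^9$.

**Corollary 2.2**

*a) The maximum error is*

$$\max_n|\Delta_n|=\sum_i\ln r_i+\frac d2\ln2\pi-\ln\mathrm{FII}\ \ge\ \frac12\sum_id_i\ln\frac{d_i}e.$$

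*If all alphabets have size $r$, it is at least $2\eta+\frac d2\ln(2\ln r)$.*

*b) If $\ln\mathrm{FII}$ is replaced by an arbitrary constant, the smallest achievable supremum over $n$ of the absolute error is exactly $\Delta_1/2$.*

*c) If $\Delta_n\le\epsilon\le c/2$, then*

$$n\ge\Big(\frac c{2\epsilon}\Big)^2\Big(\sum_id_i^{3/2}\Big)^2\ge\Big(\frac c{2\epsilon}\Big)^2\frac{d^3}l.$$

**Proof** Part (a) follows from Theorem 2.1(a), since $C_1=\prod_ir_i$ and $\sum_id_i\ln d_i\ge d\ln(d/l)$. Part (b) holds because $\Delta_n$ has supremum $\Delta_1$ and infimum zero. In part (c), Theorem 2.1(b) gives $\Phi_n\le1/2$, so $n>d_i$ for all $i$. Now use $\ln(1+x)\ge x/2$ on $[0,1]$ and the convexity of $x^{3/2}$. ∎

Thus a small error requires a sample size of order at least $d^3/l$. The next result concerns the ordering of the penalties.

**Theorem 2.3** *There is a constant $\mu>0$ such that for infinitely many $d$ there are nested networks $\mathcal M_0\subset\mathcal M_1$ on the same binary and ternary variables, where $\mathcal M_1$ has $d$ parameters, with*

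$$F_n(\mathcal M_1)\le F_n(\mathcal M_0)-\mu d\quad\text{and}\quad\Delta_n(\mathcal M_1)\ge\mu d\qquad\text{for all }n\le d^{1+\mu}.$$

At these sample sizes FIA prefers $\mathcal M_1$ on every data set. Moreover, $\Phi_n\le d^{3/2}/\sqrt n=O(d^{1-\mu/2})$ at $n=\lfloor d^{1+\mu}\rfloor$. So no absolute multiple of $\Phi_n$ bounds the error from above for all networks.

## §3 The Error and the Empty Cells

### 3.1 A Single Row

Let $m=(m_1,\dots,m_r)$ be a vector of counts with sum $N$, and let $a=(r-1)/2$. Define $h(m)$ by

$$e^{h(m)}=(2\pi)^a\,\frac{\max_\theta\prod_x\theta_x^{m_x}}{\int\prod_x\theta_x^{m_x-1/2}\,d\theta},$$

where $\theta$ ranges over the simplex. Up to a constant, $h$ is the regret of the Krichevsky–Trofimov mixture [5]. This regret is known to be larger on the boundary [15]. We need a version of that fact which holds for all $N$. Let $\psi$ be the digamma function, and put

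$$\sigma(y)=\ln\frac{\sqrt{2\pi}\,y^ye^{-y}}{\Gamma(y+\frac12)},\qquad\beta_r=(2\pi)^{-a}\int\prod_x\theta_x^{-1/2}d\theta=\frac{\sqrt\pi}{2^a\,\Gamma(r/2)}.$$

**Lemma 3.1** *If $z$ of the counts are zero, then*

$$h(m)\ge a\,\psi(N+1)+\frac z{32}\qquad\text{and}\qquad h(m)\ge a\ln\frac{r-1}e.$$

**Proof** We have $\sigma''(y)=1/y-\sum_{j\ge0}(y+j+\frac12)^{-2}>0$, by comparison with the telescoping series $\sum_j1/((y+j)(y+j+1))$. By Stirling's formula, $\sigma(y)=O(1/(y+1))$. So $\sigma$ is convex, decreasing and positive, with $\sigma(0)=\frac12\ln2$. Evaluating the Dirichlet integral gives

$$h(m)=\ln\frac{\Gamma(N+r/2)}{\Gamma(N+1/2)}+\sum_x\sigma(m_x)-\sigma(N). \tag{4}$$

Order the counts decreasingly. By convexity, $\ln\Gamma(N+r/2)-\ln\Gamma(N+1)\ge(a-\frac12)\psi(N+1)$. Each zero among $m_3,\dots,m_r$ contributes $\sigma(0)>1/32$. It remains to show that

$$h_2=\ln\frac{\Gamma(N+1)}{\Gamma(N+1/2)}+\sigma(m_1)+\sigma(m_2)-\sigma(N)$$

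is at least $\frac12\psi(N+1)$ plus $1/32$ for each zero among $m_1,m_2$.

*Case I: $m_2>0$.* We have $\sigma(m_1)+\sigma(m_2)\ge2\sigma(N/2)$. Put $y=(N+1)/2$. The duplication formulas for $\Gamma$ and $\psi$, and the concavity of $\psi$, give

$$h_2\ge\frac{\ln2}2+\ln\frac{\Gamma(y+\frac12)}{\Gamma(y)}\ge\frac{\ln2}2+\frac{\psi(y)+\psi(y+\frac12)}4=\frac{\psi(N+1)}2.$$

*Case II: $m_2=0<N$.* Now $h_2\ge\frac12\psi(N+\frac12)+\frac12\ln2$. Since $\psi(N+1)-\psi(N+\frac12)\le\psi(2)-\psi(\frac32)=2\ln2-1$, the surplus over $\frac12\psi(N+1)$ is at least $(1-\ln2)/2>1/32$.

*Case III: $N=0$.* The surplus is $\frac12\ln(2/\pi)-\frac12\psi(1)=0.0628\ldots>2/32$.

For the second inequality, bound the likelihood inside the integral by its maximum. This gives $e^{h(m)}\ge1/\beta_r=(2a/e)^ae^{\sigma(0)-\sigma(a)}\ge(2a/e)^a$. ∎

### 3.2 The Whole Network

Let $\mathbb E$ denote expectation when $\theta$ is drawn from the Jeffreys prior and $x^n$ from $p(\cdot\,;\theta)$. Let $N_t$ be the number of observations in row $t$, and let $h_t$ be the value of $h$ at the counts of its cells. Put $\tau=1/(en)$.

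**Proposition 3.2** *For every network and every $n\ge1$,*

$$\Delta_n\ge\sum_t\mathbb E\max\Big\{\frac1{32}\sum_{u\in t}(1-P_u)^n,\ \ a_t\ln_+\frac{(r_t-1)\tau}{P_t}\Big\}. \tag{5}$$

**Proof** The likelihood factorizes over rows, so

$$p(x^n;\hat\theta(x^n))=(2\pi)^{-d/2}\prod_te^{h_t}\int p(x^n;\theta)\prod_u\theta_u^{-1/2}d\theta.$$

Summed over $x^n$, this is the identity behind the Monte Carlo estimator of Roos [12]. By (2), it takes the form

$$e^{\Delta_n}=\mathbb E\prod_t\frac{e^{h_t}}{(nP_t)^{a_t}}. \tag{6}$$

Jensen's inequality gives $\Delta_n\ge\sum_t\mathbb E g_t$, where $g_t=\mathbb E[h_t\mid\theta]-a_t\ln(nP_t)$.

Recall that $\psi(N+1)-\psi(1)=\int_0^1(1-(1-v)^N)\,dv/v$. Given $\theta$, the count $N_t$ is binomial, so

$$\mathbb E[\psi(N_t+1)\mid\theta]=\psi(1)+\int_0^{P_t}\frac{1-(1-v)^n}v\,dv\ge\psi(n+1)+\ln P_t\ge\ln(nP_t).$$

Cell $u$ is empty with probability $(1-P_u)^n$. The first bound of Lemma 3.1 therefore shows that $g_t$ is at least the first term of the maximum. In particular $g_t>0$, and the second bound then gives the second term. ∎

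**Proof of the lower bounds in Theorem 2.1(a), and of (c)** Positivity is immediate from (5). The function $\ln_+((r_t-1)\tau/P)$ is convex in $P$, and the $P_t$ of one node sum to one. This gives (3).

If node $i$ has no children, then $T$ does not depend on its table. Its rows are therefore Dirichlet$(\frac12,\dots,\frac12)$ and independent of its counts $N_t$. Given $N_t=N$, a cell of row $t$ is empty with probability

$$\prod_{j=0}^{N-1}\frac{a_t+j}{a_t+j+\frac12}\ge\Big(\frac{a_t-\frac14}{a_t+N-\frac14}\Big)^{1/2}\ge\Big(1+\frac{4N}{r_i-1}\Big)^{-1/2}.$$

Here we used $y^2/(y+\frac12)^2\ge(y-\frac14)/(y+\frac34)$. The last expression is convex in $N$, and the $q_i$ counts sum to $n$. Part (c) follows from (5). ∎

## §4 Empty Cells under the Jeffreys Prior

For a node with children, the factor $T$ may push the parameters away from the boundary and so make empty cells rare. We show that, with suitable weights, this cannot happen to almost all cells at once.

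Fix $\theta$ in the interior of the parameter space, and write $P$ and $E$ for probability and expectation with respect to one observation. Put

$$y_t=\frac2{r_t+2}\le\frac12,\qquad Q_t=y_tP_t,\qquad\ell_t=\ln_+\frac\tau{P_t}.$$

A cell $u$ of row $t$ is *light* if $\theta_u\le y_t$. Fewer than $(r_t+2)/2$ cells of a row can fail to be light. So each row has at least $a_t$ light cells, and in particular at least one.

A row is *active* if $Q_t>\tau$, and then its weight is $w_t=\sqrt{\tau/Q_t}<1$. Let $U$ be the set of light cells in active rows. For $u\in U$ in row $t$, put $Q_u=Q_t\ge P_u$ and $w_u=w_t$. Define

$$W=\sum_{u\in U}w_u,\qquad Z=\#\{u:P_u\le\tau\},\qquad H=Z+\sum_ta_t\ell_t.$$

A subscript on $W$ will restrict the sum to the cells of the kind named. Finally, let $\omega_s=w_s$ for an active row $s$, and $\omega_s=1+\ell_s$ for an inactive one. Then

$$\sum_{s\text{ active}}a_s\omega_s\le W,\qquad\sum_{s\text{ inactive}}a_s\omega_s\le H,\qquad\mathbb EH\le65\Delta_n. \tag{7}$$

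The second inequality holds because $Z$ counts all light cells of inactive rows. The third follows from (5) and $(1-\tau)^n>1/2$. Our goal is to bound $\mathbb EW$ by an absolute multiple of $\mathbb EH$.

### 4.1 The Influence of a Cell on a Row

For $u\in U$ in row $t$, and for any row $s$, define

$$D_u=\frac{\mathbf 1_{B_u}-\theta_u\mathbf 1_{B_t}}{1-\theta_u},\qquad b_{us}=E[D_u\mid B_s].$$

We have $D_u=1$ on $B_u$ and $-1\le D_u\le0$ elsewhere, so

$$2P(B_u\mid B_s)-1\le b_{us}\le P(B_u\mid B_s). \tag{8}$$

Suppose that $\theta_u$ is multiplied by $\lambda$ and the rest of its row is rescaled proportionally. The probability of each observation is then multiplied by $1+(\lambda-1)D_u$. Hence $T$ is multiplied by

$$\prod_s\big(1+(\lambda-1)b_{us}\big)^{a_s}. \tag{9}$$

The following lemma adapts the duality argument behind the level-one inequalities for Boolean functions (see [7]). It uses an inequality of Rio [9]: for $p\ge2$, martingale differences $f_i$ satisfy $\|\sum_if_i\|_p^2\le(p-1)\sum_i\|f_i\|_p^2$.

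**Lemma 4.1** *Let $A=131$. For every row $s$,*

$$\sum_{u\in U}w_ub_{us}^2\le A\omega_s.$$

*If $s$ is active and $\Lambda\ge1$, the cells with $Q_u\ge\Lambda P_s$ contribute at most $A\Lambda^{-1/6}\omega_s$ to this sum.*

**Proof** Fix $p\ge2$ and put $\alpha_u=Q_u^{-2/p}b_{us}$ and $S=\sum_{u\in U}Q_u^{-2/p}b_{us}^2$. Let $U_i$ consist of the cells in $U$ that belong to node $i$, and let $f_i=\sum_{u\in U_i}\alpha_uD_u$. Then

$$f_i=\tilde f_i-E[\tilde f_i\mid X_1,\dots,X_{i-1}],\qquad\tilde f_i=\sum_{u\in U_i}\frac{\alpha_u\mathbf 1_{B_u}}{1-\theta_u}.$$

The events $B_u$, $u\in U_i$, are disjoint, so

$$\|f_i\|_p\le4\Big(\sum_{u\in U_i}|\alpha_u|^pQ_u\Big)^{1/p}\le4\Big(\sum_{u\in U_i}\alpha_u^2Q_u^{2/p}\Big)^{1/2}.$$

The inequalities of Hölder and Rio give $S=E[\sum_if_i\mid B_s]\le P_s^{-1/p}\sqrt{16(p-1)S}$. Therefore

$$\sum_{u\in U}(\tau/Q_u)^{2/p}\,b_{us}^2\le16(p-1)(\tau/P_s)^{2/p}. \tag{10}$$

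For active $s$, take $p=4$ and use $\sqrt{\tau/P_s}\le w_s$. For inactive $s$, take $p=4+2\ell_s$. Then $w_u\le(\tau/Q_u)^{2/p}$, and the right side of (10) is at most $16e(3+2\ell_s)\le A\omega_s$.

For the last claim, take $p=6$ and note that $Q_u\ge\Lambda P_s$ implies $w_u\le(\tau/Q_u)^{1/3}(\tau/(\Lambda P_s))^{1/6}$. ∎

### 4.2 Blocked Cells

By (9), $T$ may vanish as $\theta_u\to0$. This happens, for instance, at every node but the last in a complete DAG. Given $\delta>0$, we say that row $s$ *blocks* $u\in U$ if $P(B_u\mid B_s)>1-\delta$. A cell of $U$ is *open* if no row blocks it.

**Lemma 4.2** *There is an absolute constant $\delta>0$ such that for every $\theta$,*

$$W\le10A\,W_{\rm open}+82A^2H.$$

**Proof** Choose an integer $\Lambda$ with $20A^2\Lambda^{-1/6}+8A/\Lambda\le\frac12$, and let $\delta=1/(16\Lambda^3)$. We use three further terms.

- A cell $u\in U$ *covers* row $s$ if $P(B_u\mid B_s)\ge3/4$.
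- A cell $u\in U$ is *deep* if it covers a row $s$ with $P_s\le Q_u/\Lambda$.
- A row $s$ is *terminal* if it is inactive, or $r_s>\Lambda$, or it contains an open or deep cell.

We claim that a cell $u\in U$ which is neither open nor deep covers a terminal row. Suppose that it does not. We construct rows $s_1,s_2,\dots$, all covered by $u$, such that $s_{j+1}$ blocks a light cell of $s_j$.

Let $s_1$ block $u$. Then $u$ covers $s_1$, and $P_{s_1}\le\frac43P_u\le\frac43Q_u$. Suppose that $s_1,\dots,s_k$ have been constructed. The row $s_k$ is not terminal, so it contains a cell of $U$ that is not deep and is blocked by some row $s_{k+1}$. Since $1/\Lambda\le y_{s_k}\le1/2$, we get

$$\frac{P_{s_k}}{\Lambda^2}\le\frac{Q_{s_k}}\Lambda<P_{s_{k+1}}\le\frac43Q_{s_k}\le\frac23P_{s_k}.$$

As $u$ is not deep, $P_{s_k}>Q_u/\Lambda$, and so $P_{s_{k+1}}>Q_u/\Lambda^3$. Furthermore, $P(B_{s_1}\setminus B_u)\le\delta P_{s_1}$ and $P(B_{s_{j+1}}\setminus B_{s_j})\le\delta P_{s_{j+1}}$. Therefore

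$$P(B_{s_{k+1}}\setminus B_u)\le\delta\sum_{j=1}^{k+1}P_{s_j}\le4\delta Q_u\le\tfrac14P_{s_{k+1}}.$$

Thus $u$ covers $s_{k+1}$, and the construction continues forever. This is impossible, because there are finitely many rows and the probabilities $P_{s_k}$ strictly decrease. The claim follows.

If $u$ covers $s$, then $b_{us}\ge1/2$ by (8). By Lemma 4.1, the cells that cover $s$ thus have total weight at most $4A\omega_s$. The sum of $\omega_s$ is at most $W$ over the active rows and at most $2H$ over the inactive rows. Using the second part of Lemma 4.1 for the active rows, we obtain

$$W_{\rm deep}\le4A(\Lambda^{-1/6}W+2H).$$

By (7), the sum of $\omega_s$ over the terminal rows is at most $2H+2W/\Lambda+W_{\rm open}+W_{\rm deep}$. The claim now gives

$$\begin{aligned}W&\le W_{\rm open}+W_{\rm deep}+4A\big(2H+2W/\Lambda+W_{\rm open}+W_{\rm deep}\big)\\&\le5A\,W_{\rm open}+\big(20A^2\Lambda^{-1/6}+8A/\Lambda\big)W+41A^2H.\end{aligned}$$

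The lemma follows from the choice of $\Lambda$. ∎

### 4.3 Moving Open Cells to the Boundary

**Lemma 4.3** *There is an absolute constant $K$ such that $\mathbb EW\le K\,\mathbb EH$.*

**Proof** For $u\in U$, put $S_u=\sum_sa_sb_{us}$ and $V_u=\sum_sa_sb_{us}^2$. Let $K_1=40A^2$, and choose $K_2>0$ so that $2e^{K_1/4-K_2/2}\le1/(160A)$. Call an open cell *curved* if $V_u>K_1$, *steep* if $V_u\le K_1$ and $S_u>K_2$, and *free* otherwise. Lemma 4.1 and (7) give

$$W_{\rm curved}\le\frac1{K_1}\sum_sa_s\sum_{u\in U}w_ub_{us}^2\le\frac{W+H}{40A}. \tag{11}$$

For the other two kinds, fix a cell $u$ in row $t$. Condition on all other rows and on the ratios $\theta_{u'}/(1-\theta_u)$ for the other cells $u'$ of row $t$. This determines $P_t$, and we may suppose that $t$ is active. We write $\Pr$ for the conditional Jeffreys probability. By (2), the conditional density of $y=\theta_u$ is

$$f(y)\propto y^{-1/2}(1-y)^{(r_t-3)/2}\,T(y).$$

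*Case I: $u$ is steep at $y$.* Take $\lambda=3/2$, so that $\lambda y\le3/4$. Since $\ln(1+b/2)\ge b/2-b^2/4$ for $|b|\le1$, formula (9) gives $T(\lambda y)/T(y)\ge e^{K_2/2-K_1/4}$.

Lightness gives $y/(1-y)\le2/r_t$, so $(1-\lambda y)/(1-y)$ lies between $1-1/r_t$ and $1$. Its power with exponent $(r_t-3)/2$ is therefore at least $1/2$. Hence $\lambda f(\lambda y)\ge160Af(y)$.

Integrating over the values of $y$ at which $u$ is steep, we get $\Pr(u\text{ is steep})\le1/(160A)$. Since $r_t\le4a_t$, summing over cells and using (7) yields

$$\mathbb EW_{\rm steep}\le\frac1{160A}\,\mathbb E\sum_{t\text{ active}}r_tw_t\le\frac{\mathbb EW}{40A}. \tag{12}$$

*Case II: $u$ is free at $y$.* Take $\lambda=w_t^2<1$. By (8), every $b_{us}$ is at most $1-\delta$. For $x\le1-\delta$ we have $\ln(1-x)\ge-x/(1-x)\ge-x-x^2/\delta$. Applying this to $x=(1-\lambda)b_{us}$ in (9), we obtain

$$T(\lambda y)/T(y)\ge\kappa:=e^{-K_2-K_1/\delta}.$$

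The ratio $(1-\lambda y)/(1-y)$ lies in $[1,2]$, so $\lambda f(\lambda y)\ge\frac12\kappa w_tf(y)$. Also $\lambda yP_t\le\lambda Q_t=\tau$. Integrating over the values of $y$ at which $u$ is free, we get

$$\Pr(P_u\le\tau)\ge\tfrac12\kappa\,w_t\Pr(u\text{ is free}).$$

Taking expectations and summing over cells gives $\mathbb EW_{\rm free}\le2\,\mathbb EZ/\kappa$.

Substituting this bound, (11) and (12) in Lemma 4.2, we arrive at

$$\mathbb EW\le\tfrac12\mathbb EW+(83A^2+20A/\kappa)\,\mathbb EH.$$

Since $W$ is bounded by the number of cells, the lemma follows. ∎

**Proof of Theorem 2.1(b)** At least half of the rows of node $i$ have $P_t\le2/q_i$, and hence $Q_t\le4/d_i$. Therefore

$$W+Z\ge\sum_ta_t\min\big\{1,\sqrt{\tau/Q_t}\big\}\ge\frac1{16}\sum_id_i\min\big\{1,\sqrt{d_i/n}\big\}.$$

For $x>0$ we have $\ln(1+x)\le2\min\{1,x\}+\frac12\ln_+(x^2/e)$. By (3), (7) and Lemma 4.3,

$$\Phi_n\le32\,\mathbb E(W+Z)+\Delta_n\le\big(2080(K+1)+1\big)\Delta_n.\qquad∎$$

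## §5 Upper Bounds on the Approximation Error

Let $C(r,N)$ be the NML normalizer for $N$ observations of one variable with $r$ values, with $C(r,0)=C(1,N)=1$. Kontkanen and Myllymäki [3] proved that

$$C(r+2,N)=C(r+1,N)+\frac Nr\,C(r,N),\qquad r\ge1. \tag{13}$$

Put $\varphi(N)=N^Ne^{-N}/N!$, with $\varphi(0)=1$. For $N\ge1$, Stirling's formula gives $\varphi(N)=e^{-\epsilon_N}/\sqrt{2\pi N}$, where $\epsilon_N$ is decreasing and $0<\epsilon_N<1/(12N)$.

**Lemma 5.1** *Let $r\ge2$. Then $C(r,N)\le rN^{(r-1)/2}$ for $N\ge1$, and $C(r,N)\le\beta_r(\sqrt N+\sqrt{r-1})^{r-1}$ for $N\ge0$.*

**Proof** For $N\ge1$, Stirling's formula and convexity give

$$C(2,N)=\sum_{j=0}^N\frac{\varphi(j)\varphi(N-j)}{\varphi(N)}\le2+\sqrt{\frac N{2\pi}}\int_{1/2}^{N-1/2}\frac{dy}{\sqrt{y(N-y)}}.$$

The integral is at most $\pi-\sqrt{8/N}$, so $C(2,N)\le\sqrt{\pi N/2}+1$. Together with $C(2,1)=2$ and $\beta_2=\sqrt{\pi/2}$, this proves both bounds for $r=2$. The first bound follows for all $r$ by induction from (13).

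For the second, put $z=\sqrt N+\sqrt{r-1}$. We show that $C(j,N)\le\beta_jz^{j-1}$ for all $j\le r$. This holds for $j=1,2$. We have $\beta_j=j\beta_{j+2}$, and the inequality $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$ gives $\beta_{j+1}\le\sqrt{j+1}\,\beta_{j+2}$. The induction step follows from (13), because $\sqrt{r-1}\,z+N\le z^2$. ∎

### 5.1 General Networks

**Proof of the upper bound in Theorem 2.1(a)** Fix the data of the nodes before $i$. The sum of the maximized likelihood factor of node $i$ over its own data is $\prod_tC(r_i,N_t)$, where $t$ runs over its rows. Suppose that $j\le q_i$ of these rows are nonempty, and let $a=(r_i-1)/2$. By Lemma 5.1 and the arithmetic–geometric mean inequality, the product is at most

$$r_i^{\,j}(n/j)^{ja}\le r_i\,n^{d_i/2},$$

because $r_i^{\,j-1}\le4^{(j-1)a}\le j^{ja}$. Summing out the nodes from last to first gives $C_n\le C_1n^{d/2}$, that is, $\Delta_n\le\Delta_1$. ∎

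**Proof of the first claim in Theorem 2.1(d)** In this proof, constants may depend on the network. Let $\mathbb E_0$ be defined like $\mathbb E$, but with independent Dirichlet$(\frac12,\dots,\frac12)$ rows. By (6),

$$e^{\Delta_n}=\frac{\mathbb E_0\prod_tn^{-a_t}e^{h_t}}{\mathbb E_0\prod_tP_t^{a_t}}.$$

By (4), $e^{h(m)}=(N+1)^a\big(1+O(\sum_x1/(m_x+1))\big)$. All factors above are thus bounded, and it suffices to prove that $\mathbb E_0|n^{-a_t}e^{h_t}-P_t^{a_t}|=O(n^{-1/2})$ for each row.

Given $N_t$ and $\theta$, the count $m_u$ of cell $u$ is binomial, so $1/(m_u+1)$ has mean at most $\min\{1,1/((N_t+1)\theta_u)\}$. Under $\mathbb E_0$, the parameter $\theta_u$ is Beta$(\frac12,a_t)$ and independent of $N_t$. Averaging over it gives $O((N_t+1)^{-1/2})$. Since $a_t\ge1/2$, it follows that

$$\mathbb E_0\big|n^{-a_t}e^{h_t}-((N_t+1)/n)^{a_t}\big|=O(n^{-1/2}).$$

Finally, the binomial variance gives $\mathbb E_0|\sqrt{(N_t+1)/n}-\sqrt{P_t}|\le2/\sqrt n$, and $y\mapsto y^{2a_t}$ is Lipschitz on $[0,\sqrt2]$. ∎

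### 5.2 Stars

**Proof of the second claim in Theorem 2.1(d)** Let the alphabet size be $r$. The core has $q=r^k$ configurations, and each of the $m=l-k$ other nodes has $d_*=q(r-1)$ parameters. Thus $d=q-1+md_*$. A complete DAG is a reparameterization of a multinomial model, and both $C_n$ and the Jeffreys measure are invariant under reparameterization.

If $m=1$, the whole network is complete. Lemma 5.1 gives $\Delta_n\le d\ln(1+\sqrt{d/n})$, which is at most $2\sqrt2\,\Phi_n$ since $d\le2d_*$.

Let $m\ge2$, and put $p=m(r-1)$ and $\rho=\sqrt{r-1}$, so that $p-1\ge\rho^2$. Then

$$C_n=\frac1{\varphi(n)}\sum_{N_1+\dots+N_q=n}\ \prod_j\varphi(N_j)C(r,N_j)^m,\qquad\mathrm{FII}=\beta_r^{mq}(2\pi)^{pq/2}J,$$

where $J$ is the integral of $\prod_jy_j^{(p-1)/2}$ over the unit simplex.

With $z=\sqrt N+\rho$, we have

$$\sqrt{2\pi}\,\varphi(N)\,z\le1+2\rho^3/z\le(1+2\rho/z)^{p-1}.$$

For $N\ge1$, the first inequality follows from $\sqrt{2\pi}\varphi(N)\le N^{-1/2}$ and $z\le2\rho\sqrt N$. For $N=0$ it reads $\sqrt{2\pi}\rho\le1+2\rho^2$. Put $\epsilon=3\sqrt{d_*/n}$. Lemma 5.1 and the Cauchy–Schwarz inequality now give

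$$\sqrt{2\pi}\,\varphi(N)C(r,N)^m\le\beta_r^m(\sqrt N+3\rho)^{p-1}\le\beta_r^m\big[(1+\epsilon)(N+\epsilon n/q)\big]^{(p-1)/2}.$$

Consider the simplex $\sum_jy_j=R$, where $R=n(1+\epsilon)+q-1$. To each count vector assign the unit cube on which $0\le y_j-N_j-\epsilon n/q<1$ for all $j<q$. These cubes are disjoint, and on each of them also $y_q\ge N_q+\epsilon n/q$. Hence

$$\sum_{N_1+\dots+N_q=n}\ \prod_j(N_j+\epsilon n/q)^{(p-1)/2}\le R^{(d-1)/2}J.$$

Collecting the factors, and using $R/n\le(1+\epsilon)^2$ and $1/(12n)\le\ln(1+\epsilon)$, we obtain

$$\Delta_n\le\frac1{12n}+\frac{q(p-1)}2\ln(1+\epsilon)+\frac{d-1}2\ln\frac Rn\le\frac{3d}2\ln(1+\epsilon).$$

Since $d\le\frac32md_*$ and $\ln(1+\epsilon)\le3\ln(1+\sqrt{d_*/n})$, this is at most $\frac{27}4\Phi_n$. ∎

## §6 Networks That Need More Samples Than Parameters

The bound (3) treats the parent configurations of each node as equally likely, which is the case most favorable to FIA. To prove Theorem 2.3, we build a network in which the Jeffreys prior keeps them away from the uniform distribution.

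### 6.1 A Subnetwork That Favors Non-Uniform Parents

Consider a pair of binary nodes $X_1\to X_2$ with joint distribution $v=(v_{00},v_{01},v_{10},v_{11})$. A *probe* attached to this pair consists of a ternary node $Y$ with parents $X_1,X_2$, together with $M$ binary leaves with parents $X_1,Y$ and $M$ binary leaves with parents $X_2,Y$.

Let $G$ be the product of the twelve numbers $6P(X_i=x,Y=y)$. Integrating the parameters of the probe out of (2) leaves a constant multiple of

$$\zeta(v)=\Big(\prod_jv_j\Big)\,\mathbb E_0\,G^{M/2},$$

where the four rows $\theta_{00},\theta_{01},\theta_{10},\theta_{11}$ of $Y$ are independent Dirichlet$(\frac12,\frac12,\frac12)$. The function $\zeta$ is continuous on the closed simplex.

**Lemma 6.1** *For large $M$, the function $\zeta$ is larger at $v^*=(\frac13,\frac16,\frac16,\frac13)$ than at the uniform distribution.*

**Proof** Let $\xi$ be the largest distance of the twelve numbers from $1$. These numbers lie in $[0,6]$ and average to $1$, so $-\ln G$ is the sum of $g-1-\ln g$ over them. Hence $-\ln G\ge c_1\xi^2$ always, and $-\ln G\le c_2\xi^2$ when $\xi\le1/2$, for absolute constants $c_1,c_2>0$.

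*Case I: $v=v^*$.* We have $\xi=0$ at

$$\theta_{00}=\theta_{11}=(\tfrac12,\tfrac12,0),\qquad\theta_{01}=\theta_{10}=(0,0,1).$$

The $\epsilon$-neighborhoods of these two points have Dirichlet probabilities of order $\epsilon^{3/2}$ and $\epsilon$, respectively. So $\xi=O(\epsilon)$ on an event whose probability has order $\epsilon^5$. Taking $\epsilon=M^{-1/2}$ shows that $\zeta(v^*)$ is at least a positive constant times $M^{-5/2}$.

*Case II: $v$ is uniform.* We use the maximum norm and take $\epsilon$ small. If $z\in\mathbb R^3$ has all coordinates at most $3/4$, the ball of radius $2\epsilon$ around $z$ has Dirichlet probability

$$O\big(\epsilon^2(\epsilon+\min_y|z_y|)^{-1/2}\big). \tag{14}$$

Indeed, at any point of the simplex in this ball, two coordinates are at least $1/10$. The density there is $O(\sum_y\theta_y^{-1/2})$, and integration gives (14).

Suppose that $\xi\le\epsilon$. Then $\theta_{01}$ and $\theta_{10}$ are within $\epsilon$ of $(\frac23,\frac23,\frac23)-\theta_{00}$, and $\theta_{11}$ is within $2\epsilon$ of $\theta_{00}$. In particular, the coordinates of $\theta_{00}$ are at most $3/4$. By (14), the conditional probability of $\xi\le\epsilon$ given $\theta_{00}$ is

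$$O\Big(\epsilon^{3/2}\cdot\epsilon^4\sum_y\big(\epsilon+|\tfrac23-\theta_{00,y}|\big)^{-1}\Big).$$

Each coordinate of $\theta_{00}$ has a bounded density near $2/3$. So $\xi\le\epsilon$ has probability $O(\epsilon^{11/2}\ln(1/\epsilon))=O(\epsilon^{5.4})$. It follows that $\zeta(v)\le\mathbb E_0e^{-c_1M\xi^2/2}=O(M^{-2.7})$, which is smaller than the bound of Case I for large $M$. ∎

### 6.2 The Two Networks

**Proof of Theorem 2.3** Fix $M$ as in Lemma 6.1, and let $\zeta^*=\max\zeta$. Choose $0<\lambda<1$ such that $\zeta<\lambda^2\zeta^*$ at the uniform distribution. That distribution is the unique maximizer of $\Pi(v)=\prod_j4v_j\le1$. So there is $\alpha>0$ such that $\zeta<\lambda^2\zeta^*$ wherever $\Pi>e^{-8\alpha}$.

Let $q=4^k$. The network $\mathcal M_0$ consists of one isolated binary node and $k$ disjoint pairs, each with $Lq$ probes, where the integer $L$ is chosen below. The network $\mathcal M_1$ is obtained by making all $2k$ pair nodes parents of the isolated node. It has $d=3k+kLq(8+12M)+q$ parameters.

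Under the Jeffreys prior of $\mathcal M_0$, the distributions $v$ of the $k$ pairs are independent. Each has a law proportional to $\zeta(v)^{Lq}\nu(dv)$, where $\nu$ is the Dirichlet$(\frac12,\frac12,\frac12,\frac12)$ law. The event $\Pi(v)>e^{-8\alpha}$ therefore has probability at most $\lambda^{Lq}/\nu\{\zeta>\lambda\zeta^*\}$. The denominator is positive, so we can fix $L$, independently of $k$, to make this probability at most $e^{-\alpha q}$. Then $d=\Theta(kq)$ and

$$\mathbb E\,\Pi(v)^{q/8}\le2e^{-\alpha q}.$$

In $\mathcal M_1$, the formerly isolated node has $q$ rows. Each coordinate $v_j$ of each pair is a factor of $q/4$ of their probabilities. By (2),

$$\frac{\mathrm{FII}(\mathcal M_1)}{\mathrm{FII}(\mathcal M_0)}=\pi^{q-1}q^{-q/2}\big(\mathbb E\,\Pi(v)^{q/8}\big)^k\le\pi^{q-1}q^{-q/2}\,2^ke^{-\alpha kq}.$$

For large $k$ and all $n\le qe^{\alpha k}$, it follows that

$$F_n(\mathcal M_1)-F_n(\mathcal M_0)\le\frac q2\ln\frac{\pi n}{2q}+k\ln2-\alpha kq\le-\frac{\alpha kq}4.$$

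If $\mu>0$ is small enough, then $d^{1+\mu}\le qe^{\alpha k}$ and $\mu d\le\alpha kq/4$ for all large $k$. This proves the first inequality. The second follows from it, since $C_n(\mathcal M_1)\ge C_n(\mathcal M_0)$ and $\Delta_n(\mathcal M_0)>0$. ∎

## §7 Conclusions

For discrete Bayesian networks with unrestricted tables and complete data, FIA always underestimates the NML complexity. The error is largest at $n=1$, where it exceeds twice the bound (1), and at every $n$ it is at least an absolute constant times $\Phi_n$. A small error therefore requires a sample size of order at least $(\sum_id_i^{3/2})^2$. For $k$-stars with a common alphabet, this order is also sufficient.

Table sizes alone do not determine the order of the error. The networks of Sec. 6 have reversed penalties at sample sizes polynomially larger than the number of parameters. They have very large outdegrees, so they do not contradict the experiments in [16]. It remains open whether $\Delta_n=O(\Phi_n)$ holds uniformly for networks of bounded outdegree, and what the best values of $c$ and $\mu$ are.

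## References

1) Dowty, J. G., "Higher-order asymptotics for the parametric complexity", arXiv:1510.00112, 2015.

2) Heck, D. W., Moshagen, M. and Erdfelder, E., "Model selection by minimum description length: Lower-bound sample sizes for the Fisher information approximation", *J. Math. Psychol. 60*, pp. 29–34, 2014.

3) Kontkanen, P. and Myllymäki, P., "A linear-time algorithm for computing the multinomial stochastic complexity", *Inform. Process. Lett. 103, 6*, pp. 227–233, 2007.

4) Kontkanen, P., Myllymäki, P., Silander, T., Tirri, H. and Grünwald, P., "On predictive distributions and Bayesian networks", *Stat. Comput. 10*, pp. 39–54, 2000.

5) Krichevsky, R. and Trofimov, V., "The performance of universal encoding", *IEEE Trans. Inf. Theory 27, 2*, pp. 199–207, 1981.

6) Navarro, D., "A note on the applied use of MDL approximations", *Neural Comput. 16, 9*, pp. 1763–1768, 2004.

7) O'Donnell, R., *Analysis of Boolean Functions*, Cambridge University Press, 2014.

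8) Orlitsky, A. and Santhanam, N. P., "Speaking of infinity", *IEEE Trans. Inf. Theory 50, 10*, pp. 2215–2230, 2004.

9) Rio, E., "Moment inequalities for sums of dependent random variables under projective conditions", *J. Theoret. Probab. 22*, pp. 146–163, 2009.

10) Rissanen, J., "Fisher information and stochastic complexity", *IEEE Trans. Inf. Theory 42, 1*, pp. 40–47, 1996.

11) Rodríguez, C. C., "The volume of bitnets", *AIP Conf. Proc. 735*, pp. 555–564, 2004.

12) Roos, T., "Monte Carlo estimation of minimax regret with an application to MDL model selection", in *Proc. IEEE Information Theory Workshop*, pp. 284–288, 2008.

13) Shtarkov, Y. M., "Universal sequential coding of single messages", *Probl. Inform. Transm. 23, 3*, pp. 3–17, 1987.

14) Szpankowski, W. and Weinberger, M. J., "Minimax pointwise redundancy for memoryless models over large alphabets", *IEEE Trans. Inf. Theory 58, 7*, pp. 4094–4104, 2012.

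15) Xie, Q. and Barron, A. R., "Asymptotic minimax regret for data compression, gambling, and prediction", *IEEE Trans. Inf. Theory 46, 2*, pp. 431–445, 2000.

16) Zou, Y. and Roos, T., "On model selection, Bayesian networks, and the Fisher information integral", *New Gener. Comput. 35*, pp. 5–27, 2017.
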